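# Exact Scaling Laws for the Cumulative Loss of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ma bound the generalization error of a depth-$D$ network by the power $D/2$ of its cumulative training loss, but do not determine how large that loss is. We compute it for cross-entropy training on data whose two classes touch. For a boundary of positive density, the loss has order $t^{-D/(D+2)}$, while the cumulative loss and the squared parameter norm have order $t^{2/(D+2)}$. No width or initialization sustains a faster rate. For fully connected ReLU networks on polyhedral data, every gradient flow trajectory that reaches a small loss follows a power law with an exponent from a finite set. The exponent is $D/(D+2)$ unless the normalized network degenerates. For leaky ReLU tree networks with linear labels, we prove the law globally, for gradient flow and for SGD. In that setting early-stopped SGD attains the minimax dimension-free test error $n^{-1/3}$, up to logarithms, at every depth.

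## 1 Introduction

Wang and Ma [1] showed that the loss curve of a homogeneous network controls its parameter norm, without any smoothness assumption. For the quadratic loss they deduced a generalization bound of order $(1+\mathsf{CL})^{D/2}/\sqrt n$, where $\mathsf{CL}$ is a cumulative loss and $D$ is the depth. Whether this explains generalization depends on the size of $\mathsf{CL}$, which they measure in experiments. They leave cross-entropy open.

Their argument can also be read backwards. If a small loss requires a large norm, and norm is acquired only by accumulating loss, then training cannot be too fast. This predicts a specific power law for the loss curve. We prove that deep nonlinear networks, with all layers trained, follow it.

### 1.1 Main Results

**Main Scaling Result (Informal).** *Train a depth-$D$ network with cross-entropy on two classes that meet along a boundary of positive density. In the settings below,*

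$$\text{loss}\asymp t^{-\frac{D}{D+2}},\qquad \|\text{parameters}\|^2\asymp\text{cumulative loss}\asymp t^{\frac{2}{D+2}}.$$

In particular $\mathsf{CL}^{D/2}\asymp 1/\text{loss}$, so the depth cancels from the exponent of the cumulative-loss bound.

**Range of applicability.** The lower bound holds for all widths and initializations. For fully connected networks, the labels may come from any ReLU teacher, and we obtain exact asymptotics in the late phase of training. For tree networks, which include all two-layer networks, we analyze the whole run. Time is the sum of the step sizes, so a larger exponent need not mean fewer iterations.

**Comparison with known rates.** To our knowledge, no exact exponent was known for fully trained nonlinear networks of arbitrary depth on data without a margin.

| | Model | Data | Loss |
|---|---|---|---|
| [2] | deep, nonlinear | finite, separable | $t^{-1}$ up to logarithms |
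| [3] | softmax output | peaked labels | $t^{-1/3}$, proposed as universal |
| This paper | deep, nonlinear | touching classes | $t^{-D/(D+2)}$ |

## 2 Related Work

**Loss curves and norms.** Besides [1], path-length estimates link optimization to generalization [4]. Wojtowytsch and E [5] combined norm growth with approximation bounds to prove that shallow networks can train slowly. Our speed limit uses the same principle. The main work here is to attain it.

**Scaling laws.** Solvable models predict that feature learning changes the time exponent [6], and depth can improve it in deep linear networks [7]. Rigorous laws are known for shallow networks learning teachers with power-law coefficients [8]. Our data need no power-law spectrum.

**Late-phase dynamics.** Lyu and Li [2] and Ji and Telgarsky [9] analyze homogeneous networks after they separate a finite sample. We use tame geometry, as [9] does. The radial decomposition and the finiteness of characteristic exponents go back to the proof of the gradient conjecture [10], with versions for o-minimal structures [11] and at infinity [12]. We prove the nonsmooth statements that we need.

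**Perceptron arguments.** Progress along a separating direction gives guarantees for two-layer leaky ReLU networks with a fixed output layer [13, 14]. We combine this idea with the conservation laws of [15] to treat trained layers, arbitrary depth and sharp exponents.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or Frobenius. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio lies between positive constants. Constants $c,C>0$ may change between lines. For parameters $\Theta\in\mathbb R^p$, put $r=\|\Theta\|$ and $u=\Theta/r$.

### 3.2 Problem Setup

Let $(x,y)\sim\mu$, with $\|x\|\le1$ and $y=\pm1$. Put $q=yf(x;\Theta)$ and

$$\ell(q)=\log(1+e^{-q}),\qquad g(q)=-\ell'(q)=\frac1{1+e^q},\qquad h(q)=\ell(q)+qg(q).$$

Here $g$ is the probability assigned to the wrong label, and $h=-g\log g-(1-g)\log(1-g)$ is the entropy of the prediction. The expectations of $\ell,g,h$ are denoted by $\mathcal L,\mathcal G,\mathcal H$.

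### 3.3 Models

**Fully connected networks (FNNs).** For $\beta\in[0,1]$ and arbitrary widths,

$$f(x;\Theta)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x)),\qquad\sigma(z)=\max(z,\beta z).$$

**Tree networks.** Here $D\ge2$, $\beta>0$, the first layer is fully connected to the input, and each hidden neuron has exactly one outgoing weight. Duplicating neurons turns any leaky ReLU FNN into a tree that computes the same function.

The *imbalance* $I_i$ of hidden neuron $i$ is the square of its outgoing weight minus the squared norm of its incoming weights. A path from the first layer to the output is *dominant* if all its hidden neurons have positive imbalance.

### 3.4 Optimization Algorithms

**Gradient flow (GF)** is any locally absolutely continuous solution of $\dot\Theta\in-\partial\mathcal L(\Theta)$, where $\partial$ is the Clarke subdifferential. Its cumulative loss is $\mathsf{CL}(t)=\int_0^t\mathcal L$.

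We use the chain rule of [16, 17]: along any absolutely continuous curve, at almost every time, $\frac{d}{dt}\mathcal L=\langle v,\dot\Theta\rangle$ for all $v\in\partial\mathcal L$. For GF it gives

$$\dot{\mathcal L}=-\|\dot\Theta\|^2,\qquad\|\Theta(t')-\Theta(t)\|^2\le(t'-t)\mathcal L(t)\quad(t'\ge t).\tag{1}$$

**SGD** is $\Theta_{k+1}=\Theta_k-\eta_kG_k$. The vector $G_k$ averages backpropagated gradients, with $\sigma'(0)\in[\beta,1]$, over an i.i.d. batch of any size. We use the range of decay exponents in [1]:

$$\eta_k=\eta(k+1)^{-\nu},\qquad\nu\in\big(\tfrac D{D+1},1\big].$$

Put $T_N=\sum_{k<N}\eta_k$ and $\mathsf{CL}_N=\sum_{k<N}\eta_k\mathcal L(\Theta_k)$.

## 4 Scaling Laws and Generalization Bounds

Fix $\gamma>0$, which measures the mass near the class boundary, and set

$$a_*=D\gamma,\qquad\chi_*=\frac{a_*}{a_*+2}.$$

**Assumption 4.1 (Contact).** There is $c_1>0$ with the following property. For each $\varepsilon\in(0,1]$, some measure on pairs with $\|x-x'\|\le\varepsilon$ has mass at least $c_1\varepsilon^\gamma$ and marginals dominated by $\mu(\cdot\times\{1\})$ and $\mu(\cdot\times\{-1\})$.

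**Assumption 4.2 (Polyhedral data).** The law $\mu$ is a finite mixture. Each component has a constant label and a polynomial density on a polytope.

**Assumption 4.3 (Linear labels).** For a unit vector $w^*$, we have $y=\operatorname{sign}\langle w^*,x\rangle$ and $\mathbb P(|\langle w^*,x\rangle|\le\varepsilon)\le C_1\varepsilon^\gamma$ for all $\varepsilon>0$.

**Example 4.4.** Let $x=(\tilde x,1)/\sqrt d$, with $\tilde x$ uniform on $[-1,1]^{d-1}$. Let $y$ be the sign of a ReLU or leaky ReLU teacher that takes both signs and vanishes on no open subset of the cube. The classes are finite unions of polytopes and share part of a facet. Translating a thin slab across that facet shows that Assumptions 4.1 and 4.2 hold with $\gamma=1$.

**Theorem 4.5 (Speed limit).** *Under Assumption 4.1, every GF trajectory satisfies*

$$\limsup_{t\to\infty}t^{\chi_*}\mathcal L(t)\ge c_0,$$

*where $c_0>0$ depends only on $D,\gamma,c_1$.*

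**Theorem 4.6 (GF, power laws).** *Under Assumptions 4.1 and 4.2, each FNN architecture has a threshold $\varepsilon_0>0$ and a finite set $\mathcal X\subset[0,\chi_*]$ with the following property. If the loss ever falls below $\varepsilon_0$, then it tends to zero and $\mathcal L(t)=t^{-\chi+o(1)}$ for some $\chi\in\mathcal X$. If $\chi>0$, then*

$$\|\Theta(t)\|^2\sim\frac{4\chi}{1-\chi}\,\mathsf{CL}(t)\sim\frac{4\chi}{(1-\chi)^2}\,t\mathcal L(t).$$

Call a direction $u^*$ *exact* if $yf(x;u^*)\ge0$ almost surely. Call it *regular* if, for some $C$, we have $\mathbb P(|f(x;u)|\le\varepsilon)\le C\varepsilon^\gamma$ for all $\varepsilon>0$ and all $u$ near $u^*$.

**Theorem 4.7 (GF, the extremal law).** *Under Assumptions 4.1 and 4.2, consider the statement*

$$\mathcal L(t)\sim At^{-\chi_*},\qquad\|\Theta(t)\|^2\sim2D\gamma\,\mathsf{CL}(t),\tag{2}$$

*where $A>0$ belongs to a finite set determined by $\mu$ and the FNN architecture.*

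*(a) For every $M>0$ there is $r_0$ such that (2) holds if, at one time, $r\ge r_0$ and $r^{a_*}\mathcal L\le M$.*

*(b) For every exact regular $u^*$ there is $\varrho>0$ such that (2) holds if, at one time, $r\ge1/\varrho$ and $\|u-u^*\|\le\varrho$.*

Suppose that the student can represent the teacher of Example 4.4. Along the teacher's ray, $\mathcal L\le\mathcal H\le Cr^{-D}$ by Proposition 5.1. Part (a) then gives (2) on a nonempty open set of initializations.

**Corollary 4.8.** *Under the same assumptions, a trajectory whose loss falls below $\varepsilon_0$ satisfies (2) whenever $u(t)$ has a regular limit point. In Example 4.4 with $\beta>0$, all directions outside an algebraic null set are regular.*

The next three results need neither polyhedral data nor a small loss.

**Theorem 4.9 (GF, global law).** *Consider a tree network under Assumptions 4.1 and 4.3. Suppose that $\mathcal L(0)<\log2$ or that $\Theta(0)$ has a dominant path. Then, for $t\ge1$,*

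$$\mathcal L(t)\asymp t^{-\chi_*},\qquad\|\Theta(t)\|^2\asymp\mathsf{CL}(t)\asymp t^{1-\chi_*}.$$

*For complete trees of fixed depth with the Gaussian initialization of [1], a dominant path exists with probability tending to one as the fan-in grows.*

**Theorem 4.10 (SGD).** *Consider a tree network whose initial imbalances are all positive. There is $\eta_0>0$, depending only on $D,\nu,\|\Theta_0\|$ and $\min_iI_i$, such that the following holds for $\eta\le\eta_0$. Under Assumptions 4.1 and 4.3, SGD on $\mu$ satisfies, whenever $T_N\ge1$,*

$$\mathbb E\,\mathsf{CL}_N\asymp T_N^{1-\chi_*},\qquad\mathbb E\,\mathcal L(\Theta_N)\ge cT_N^{-\chi_*}.$$

**Theorem 4.11 (SGD, generalization).** *Use the network and steps of Theorem 4.10, under Assumption 4.3 alone. Run SGD on the empirical distribution of $n\ge2$ samples. Stop at the first step $\tau$ at which the empirical value of $\mathcal G$ is at most $n^{-\gamma/(\gamma+2)}$. With probability at least $1-\delta$, the step $\tau$ is finite and*

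$$\mathbb P_\mu\big(yf(x;\Theta_\tau)\le0\big)\le C\,n^{-\frac{\gamma}{\gamma+2}}\log^3n.$$

*The constant depends only on $\delta,D,\beta,\gamma,\nu,C_1,\|\Theta_0\|,\min_iI_i$ and the width. No learning rule has a better dimension-free exponent under Assumption 4.3.*

## 5 Proof Sketch

### 5.1 Outline

Contact forces $r^{a_*}\mathcal L$ to stay bounded below, which gives the speed limit. To attain the limit, we must keep the same quantity bounded above. For FNNs, we show that at large norm it can cross all but finitely many levels only downwards. For trees, we find an explicit descent direction. Complete proofs are in this section and Appendices A–D.

### 5.2 Two Properties of Deep Networks

A linear inequality for $\nabla\mathcal L$ with continuous coefficients also holds for every $v\in\partial\mathcal L$, by taking limits and convex combinations. We use this twice.

**Proposition 5.1 (Entropy identity).** *Every $v\in\partial\mathcal L(\Theta)$ satisfies $\langle v,\Theta\rangle=D(\mathcal L-\mathcal H)$. If $\mathbb P(|f(x;u)|\le\varepsilon)\le C\varepsilon^\gamma$ for all $\varepsilon>0$, then $\mathcal H(ru)\le C'r^{-a_*}$, where $C'$ depends only on $C,\gamma$.*

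*Proof.* For the first claim, differentiate $\mathcal L(c\Theta)=\mathbb E\ell(c^Dq)$ at $c=1$. For the second, $h$ is even and $h(q)\le(1+|q|)e^{-|q|}$. Sum over the events $k\le|q|<k+1$, which have probability at most $C(k+1)^\gamma r^{-a_*}$. ∎

**Proposition 5.2 (Small loss requires large norm).** *Under Assumption 4.1, $\mathcal L\ge\mathcal G\ge\frac{c_1}3(1+r)^{-a_*}$.*

*Proof.* First, $\ell=-\log(1-g)\ge g$. The network is $r^D$-Lipschitz in $x$. With $\varepsilon=(1+r)^{-D}$, the two margins of each matched pair sum to at most $1$. One of them therefore has $g\ge g(1/2)>1/3$. ∎

*Proof of Theorem 4.5.* Suppose that $\mathcal L(t)\le At^{-\chi_*}$ for $t\ge t_0>0$. Applying (1) on dyadic intervals gives

$$r(t)\le r(t_0)+C\sqrt A\,t^{1/(a_*+2)},\tag{3}$$

where $C$ depends only on $a_*$. Proposition 5.2 and $t\to\infty$ give $A\ge\frac{c_1}3(C\sqrt A)^{-a_*}$. This bounds $A$ from below. ∎

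### 5.3 Continuous Time Analysis

For $v\in\partial\mathcal L(\Theta)$, decompose

$$\hat v=\frac{rv}{\mathcal L}=-\alpha u+\hat v_\perp,\qquad\langle\hat v_\perp,u\rangle=0.$$

Along GF take $v=-\dot\Theta$, and change time by $ds=\mathcal L\,dt/r^2$. Almost everywhere,

$$\frac{d\log r}{ds}=\alpha,\qquad\frac{du}{ds}=-\hat v_\perp,\qquad\frac{d\log\mathcal L}{ds}=-\|\hat v\|^2.\tag{4}$$

A power law with $\chi=a/(a+2)$ corresponds to $\hat v\approx-au$. Appendix A shows that departures from this relation decrease a potential $V=\log\mathcal L-\lambda(r)$. Once $V$ converges, they must vanish on average.

## 6 Comparison with Margin-Based Analysis

On a finite sample, loss below $(\log 2)/n$ means that every point is classified correctly. The norm then increases and a smoothed margin is monotone [2]. When the classes touch, arbitrarily small loss is compatible with misclassified mass, and the radial derivative in Proposition 5.1 can have either sign. The barriers of Lemma A.3 replace margin monotonicity.

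The conclusions differ too. With a margin, depth affects only logarithmic factors in the loss. Without one, it sets the exponent. The case $D=\gamma=1$ gives the one-third exponent of [3], and Theorem 4.7 shows that this exponent does not extend to deeper unnormalized networks under GF.

## 7 Conclusion

We determined the cumulative cross-entropy loss of deep ReLU networks on touching classes, and found that it is asymptotically proportional to the squared parameter norm. For trees, the same estimates turn the a posteriori approach of [1] into an a priori generalization bound with the optimal exponent.

For deep FNNs, our thresholds are not explicit. We also obtain the extremal law from Gaussian initialization only with positive probability, not with high probability. Closing that gap, and extending the FNN results to SGD, remain open.

## A Proof Details of the Late-Phase Estimates

Assumptions 4.1 and 4.2 hold in Appendices A and B.

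Let $\ell_0=\ell$ and $\ell_{j+1}'=\ell_j$. The functions $\exp,g,\ell_0,\ell_1,\ldots$ are Pfaffian, so they generate an o-minimal structure [18]. "Definable" refers to this structure. We use the following facts [19, 20].

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- One can choose a point definably from each nonempty set in a definable family.
- Definable functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces in a definable family.
- A definable locally Lipschitz function has a definable Clarke subdifferential and finitely many Clarke critical values.

Consequently, for a bounded definable $\varphi$ near $z=0^+$ or $z=\infty$,

$$\varphi'\text{ is integrable there, and }z\varphi'(z)\to0.\tag{5}$$

Indeed, $\varphi$ is eventually monotone, and a nonzero limit of $z\varphi'$ would make it unbounded.

**Lemma A.1.** *The function $\mathcal L$ is definable.*

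*Proof.* Split each data polytope by activation pattern. Then $\mathcal L$ is a finite sum of integrals of terms $\mathbf 1_S(x)P(x)\ell_j(A(x))$, initially with $j=0$. Here $S$ is a bounded set cut out by affine inequalities, $P$ is a polynomial and $A$ is affine. All coefficients are semialgebraic in $\Theta$.

Integrating one coordinate preserves this form. To see this, split according to the signs of that coordinate's coefficients, and then according to which upper and lower limits are active, breaking ties by index. The limits are affine in the remaining coordinates. If $A$ does not involve the coordinate, integrate the polynomial. Otherwise integrate by parts until the polynomial disappears. Repeating this for every coordinate gives a finite definable expression. ∎

**Lemma A.2.** *There is $N_0$ such that, for all $r,K>0$, the set*

$$\Lambda(r,K)=\{\log\mathcal L(\Theta):\|\Theta\|=r,\ \|\hat v_\perp\|\le K\text{ for some }v\in\partial\mathcal L(\Theta)\}$$

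*is a union of at most $N_0$ points and intervals, each of length at most $2pK$.*

*Proof.* For each $z\in\Lambda(r,K)$, choose a witness $(ru(z),v(z))$ definably. Split the set into at most $N_0$ points and intervals on which all coordinates of $u$ are $C^1$ and monotone. On such an interval, the chain rule gives $1=\langle\hat v_\perp,u'\rangle\le K\|u'\|$ almost everywhere. Moreover, $\int\|u'\|\le2p$. ∎

Let $\lambda$ be definable, with $r\lambda'(r)\to-a$ for some $a\in[0,\infty)$. Put

$$V=\log\mathcal L-\lambda(r),\qquad\Xi=\|\hat v+au\|^2=(\alpha-a)^2+\|\hat v_\perp\|^2.$$

Call $\xi\in\mathbb R$ *exceptional* if some sequence of pairs $(\Theta,v)$ has $r\to\infty$, $V\to\xi$ and $\hat v_\perp\to0$.

**Lemma A.3 (Barriers).**

*(i) For all $M,\varepsilon>0$, GF satisfies $dV/ds\le-\Xi/2+\varepsilon$ whenever $|V|\le M$ and $r$ is large enough.*

*(ii) There are at most $N_0$ exceptional levels. GF cannot cross any other level $\xi$ upwards while $r$ exceeds a threshold depending on $\xi$.*

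*The thresholds do not depend on the trajectory.*

*Proof.* (i) Put $e(r)=r\lambda'(r)+a$, so that $e\to0$. By (4),

$$\frac{dV}{ds}=-\Xi-a(\alpha-a)-e\alpha.$$

If $\sqrt\Xi\ge2(a+1)$ and $|e|\le1$, the right side is at most $-\Xi/2+a|e|$. It therefore suffices to show that $\alpha\to a$ as $r\to\infty$, uniformly over pairs with $|V|\le M$ and $\sqrt\Xi\le2(a+1)$.

Suppose instead that such pairs with $|\alpha-a|\ge c$ exist at arbitrarily large radii. By definability they exist at all large radii, and we may choose one definably for each $r$. Along this curve the chain rule gives, for almost every $r$,

$$r\frac{dV}{dr}=-\alpha+\langle\hat v_\perp,ru'\rangle-r\lambda'.$$

The functions $V,u,\hat v_\perp$ are bounded. By (5), the left side and the inner product tend to zero. Thus $\alpha\to a$, a contradiction.

(ii) Suppose that $\xi_0,\ldots,\xi_{N_0}$ are distinct exceptional levels, and fix $c>0$. For each $i$, the radii admitting a pair with $|V-\xi_i|\le c$ and $\|\hat v_\perp\|\le c$ form an unbounded definable set. This set contains all large radii. Lemma A.2 at a common radius shows that two of the levels differ by at most $(2p+2)c$. This is impossible for small $c$.

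If $\xi$ is not exceptional, there is $c>0$ such that $\Xi\ge c$ whenever $|V-\xi|\le c$ and $r$ is large. By (i), $V$ strictly decreases in this strip. ∎

**Lemma A.4 (Asymptotics).** *Suppose that $r(t)\to\infty$ and that $V$ is bounded along some sequence of times tending to infinity. Then $V$ converges to an exceptional level. If $a>0$, then*

$$\mathsf{CL}\sim\frac{r^2}{2a},\qquad t\mathcal L\sim\frac{r^2}{a(a+2)},\qquad\mathcal L=t^{-a/(a+2)+o(1)}.$$

*Proof.* If $\liminf V<\limsup V$, a nonexceptional level between them is crossed upwards at arbitrarily late times. This contradicts Lemma A.3(ii), so $V$ has a finite limit. Lemma A.3(i) now gives

$$\int_{s_1}^{s_2}\Xi\,ds=o(1)(1+s_2-s_1),\tag{6}$$

uniformly in $s_2\ge s_1$, as the time $t$ corresponding to $s_1$ tends to infinity.

If $s$ stayed bounded, then $\int|\alpha|\,ds$ would be finite, contradicting $r\to\infty$. Hence $s\to\infty$. By (6), $\Xi\to0$ along a sequence, so the limit of $V$ is exceptional.

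We have $|\alpha-a|\le\sqrt\Xi$ and $|\|\hat v\|^2-a^2|\le\Xi+2a\sqrt\Xi$. Equations (4) and (6), with Cauchy–Schwarz, yield

$$\log\frac{\varphi(s_2)}{\varphi(s_1)}=\zeta(s_2-s_1)+o(1)(1+s_2-s_1)$$

for both $(\varphi,\zeta)=(r^2,2a)$ and $(\varphi,\zeta)=(r^2/\mathcal L,2a+a^2)$. For $a>0$, dominated convergence gives $\int^s\varphi\sim\varphi(s)/\zeta$. Up to constants, these two integrals are $\mathsf{CL}$ and $t$. Finally, $\log\mathcal L\sim-a^2s$ and $\log t\sim(2a+a^2)s$. ∎

## B Proof Details of GF for FNNs

**Proof of Theorem 4.6.** Suppose first that $\mathcal L(t)\downarrow\mathcal L_\infty>0$. By (1), $r=O(\sqrt t)$ and $\int\|v\|^2dt<\infty$. Hence $(1+r)\|v\|\to0$ along a sequence of times tending to infinity.

If the parameters have a bounded subsequence there, $\mathcal L_\infty$ is a Clarke critical value. Otherwise $\log\mathcal L_\infty$ is exceptional for $\lambda=0$. Both sets are finite. Choose $\varepsilon_0>0$ below all the resulting positive values of $\mathcal L_\infty$. A trajectory that falls below $\varepsilon_0$ then has $\mathcal L\to0$, and $r\to\infty$ by Proposition 5.2.

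Put $K=a_*+1$. If $\|\hat v\|\ge K$ at almost all late times, (4) makes $r^K\mathcal L$ nonincreasing. This contradicts Proposition 5.2. Thus $\log\mathcal L\in\Lambda(r,K)$ at arbitrarily late times.

For large $r$, the left endpoints of the components of $\Lambda(r,K)$ form finitely many definable functions $\lambda_i(r)$, independent of the trajectory. Each $-r\lambda_i'$ has a limit $a_i\in[-\infty,\infty]$, and $\lambda_i/\log r\to-a_i$. By Lemma A.2, $\log\mathcal L-\lambda_i(r)$ is bounded along a sequence of late times for some $i$. Since $cr^{-a_*}\le\mathcal L\le\mathcal L(0)$ at late times, this index has $a_i\in[0,a_*]$.

Apply Lemma A.4 with $\lambda=\lambda_i$. If $a_i>0$, it gives all the claims with $\chi=a_i/(a_i+2)$. If $a_i=0$, it gives $\log\mathcal L=o(\log r)=o(\log t)$. ∎

**Proof of Theorem 4.7(a).** Write $a=a_*$ and take $\lambda=-a\log r$. By Proposition 5.2, $V\ge-M_0$ for $r\ge1$. Fix a nonexceptional level $\xi>\max(\log M,-M_0)$.

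Choose $r_1\ge1$ so that Lemma A.3 supplies, for $r\ge r_1$, both the barrier at $\xi$ and the bound $dV/ds\le-\Xi/2+a^2/8$ on $\{V\le\xi\}$. As long as $r\ge r_1$, we have $V\le\xi$ and

$$\frac d{ds}\Big(\log r-\frac Va\Big)\ge a-\sqrt\Xi+\frac\Xi{2a}-\frac a8\ge\frac{3a}8.\tag{7}$$

Thus $\log r$ never falls more than $(\xi+M_0)/a$ below its starting value. If $r_0>r_1e^{(\xi+M_0)/a}$, these inequalities persist forever.

If $s$ were bounded, then $\int\Xi\,ds$ and hence $r$ would be bounded. But then $ds/dt=\mathcal L/r^2$ would be bounded below, a contradiction. So $s\to\infty$, and (7) gives $r\to\infty$.

By Lemma A.4, $r^a\mathcal L\to E_\infty>0$, where $\log E_\infty$ is exceptional. The same lemma gives (2) with

$$A=E_\infty^{2/(a+2)}\,[a(a+2)]^{-a/(a+2)}.\qquad∎$$

**Proof of Theorem 4.7(b).** Again write $a=a_*$. By Proposition 5.1, $\mathcal H(ru)\le C_2r^{-a}$ for all $u$ in a spherical cap $U$ around $u^*$. Put

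$$E=r^a\mathcal L,\qquad Q=\mathcal L/r^D,\qquad\Omega=\{u\in U,\ E\ge4C_2\}.$$

On $\Omega$, the entropy identity gives

$$0\le\alpha+D=D\mathcal H/\mathcal L\le DC_2/E\le D/4.$$

We will show that the flow leaves $\Omega$ before $u$ or $\log r$ moves appreciably.

Let $\psi(z)$ be the infimum of $\|\hat v_\perp\|$ over $\Theta\in\Omega$ with $Q=z$, where $\inf\emptyset=\infty$. We claim that

$$\psi(z)\to\infty\ \ (z\to0),\qquad\omega(z):=\int_0^z\frac{dz'}{z'\psi(z')}<\infty\ \text{ for small }z.\tag{8}$$

This is trivial if $\psi=\infty$ near zero. Otherwise choose a definable curve of pairs in $\Omega$ with $Q=z$ and $\|\hat v_\perp\|\le\psi(z)+1$. Differentiating $\log Q=\log z$ gives

$$1=z\langle\hat v_\perp,u'\rangle-(\alpha+D)\frac{zr'}r.$$

Since $E=zr^{a+D}$, we have $(a+D)zr'/r=zE'/E-1$. By (5),

$$\Big|(\alpha+D)\frac{zr'}r\Big|\le C_2\Big(\frac1E+\big|z(1/E)'\big|\Big)\le\frac14+o(1).$$

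Hence $(\psi+1)\,z\|u'\|\ge1/2$ for small $z$. Applying (5) to $u$ proves (8).

Now follow GF inside $\Omega$, starting at a value $Q_0$ so small that $\psi\ge D$ on $(0,2Q_0]$. By (4),

$$\frac{d\log Q}{ds}=-\|\hat v_\perp\|^2-\alpha(\alpha+D)\le-\tfrac12\|\hat v_\perp\|^2\le-\tfrac12\psi(Q)\|\hat v_\perp\|.$$

Therefore $\int\|\hat v_\perp\|\,ds\le2\omega(Q_0)$. Because $|\alpha|\le D\le\|\hat v_\perp\|$, this bounds the variation of $u$, the variation of $\log r$, and the elapsed $s$-time. The elapsed $t$-time is finite too, since $ds/dt\ge4C_2r^{-a-2}$ in $\Omega$.

Finally, $Q_0\le\mathbb E[(yf(x;u))_-]+r^{-D}\log2$, which tends to zero as $u\to u^*$ and $r\to\infty$. For small $\varrho$, the flow therefore reaches $E\le4C_2$ with $r\ge1/(2\varrho)$, or already starts there. Part (a) applies. ∎

**Proof of Corollary 4.8.** We have $\mathcal L\to0$, $r\to\infty$ and $\mathcal L\ge r^D\mathbb E[(yf(x;u))_-]$. Every limit direction is therefore exact. If one is regular, Theorem 4.7(b) applies.

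On an activation pattern $\pi$, write $f(x;u)=\langle A_\pi(u),x\rangle$. For $\beta>0$, each $A_\pi$ is a nonzero homogeneous polynomial map. In Example 4.4, $\mathbb P(|\langle A,x\rangle|\le\varepsilon)\le C\varepsilon/\|A\|$. Summing over the finitely many patterns shows that $u$ is regular whenever all $A_\pi(u)$ are nonzero. ∎

## C Proof Details of GF for Trees

Let $w_1,\ldots,w_m$ be the first-layer weight vectors. Let $b_j$ be the product of the $D-1$ weights on the path from neuron $j$ to the output. Since this path is unique,

$$f=\sum_jb_j\pi_j(x)\langle w_j,x\rangle,\qquad\nabla_{w_j}f=b_j\pi_j(x)x,\qquad\beta^{D-1}\le\pi_j\le1.\tag{9}$$

**Lemma C.1.** *If $\sum_i|I_i|\le I$, then $\|b\|\ge cr^{D-1}$ for $r\ge r_1$, where $c,r_1$ depend only on $I,m,D$.*

*Proof.* Summing imbalances over layers gives $\|W_l\|^2\le\|W_1\|^2+I$. Some $j$ therefore has $\|w_j\|^2\ge(r^2/D-I)/m$. Every weight on its path has square at least $\|w_j\|^2-I$. ∎

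Put $\mathcal K=\mathbb E[g(1-\log g)]$, so that $\mathcal K\ge\max(\mathcal G,\mathcal H)$.

**Lemma C.2.** *Under Assumption 4.3, $\mathbb E[g\,|\langle w^*,x\rangle|]\ge c\,\mathcal K^{1+1/\gamma}$, where $c$ depends only on $C_1,\gamma$.*

*Proof.* On an event of probability $P$, at least half the mass has $|\langle w^*,x\rangle|\ge(P/2C_1)^{1/\gamma}$. With $P(z)=\mathbb P(g>z)$, it follows that

$$\mathbb E[g\,|\langle w^*,x\rangle|]\ge c\int_0^1P(z)^{1+1/\gamma}dz.$$

Also $\mathcal K=\int_0^1\log(1/z)P(z)\,dz$. Apply Hölder's inequality, using $\int_0^1\log^{1+\gamma}(1/z)\,dz<\infty$. ∎

**Proof of Theorem 4.9.** Write $a=a_*$. GF conserves every imbalance [15], because rescaling a neuron's incoming and outgoing weights inversely leaves $f$ unchanged.

A dominant path keeps $\|b\|$ bounded below. If instead $\mathcal L(0)<\log2$, then (9) and $|\ell'|\le1$ give $r\|b\|\ge\log2-\mathcal L(0)$. In either case Lemma C.1 gives, at all times,

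$$\|b\|\ge c(1+r)^{D-1}.\tag{10}$$

Move each $w_j$ in the direction $b_jw^*$. This direction has norm $\|b\|$, and by (9) it increases each margin at rate at least $\beta^{D-1}\|b\|^2|\langle w^*,x\rangle|$. The resulting inequality for $\nabla\mathcal L$ passes to $\partial\mathcal L$. With Lemma C.2 it gives

$$\|v\|\ge c(1+r)^{D-1}\mathcal H^{1+1/\gamma}.$$

There are two cases.

1. If $\mathcal H\le\mathcal L/2$, Proposition 5.1 gives $\alpha\le-D/2$, and so $\|v\|\ge D\mathcal L/(2r)$.
2. Otherwise $\|v\|\ge c(1+r)^{D-1}\mathcal L^{1+1/\gamma}$, and so $\|\hat v\|\ge cE^{1/\gamma}$, where $E=r^a\mathcal L$.

By (4), $d\log E/ds=a\alpha-\|\hat v\|^2$. This is nonpositive in the first case, and in the second once $E$ is large. Hence $E$ is bounded.

Both cases now give $\|v\|\ge c\mathcal L^{1+1/a}$: the first because $E$ is bounded, and the second by Proposition 5.2. Thus $\dot{\mathcal L}\le-c\mathcal L^{2+2/a}$, and $\mathcal L\le Ct^{-\chi_*}$. Equation (3) gives $r\le Ct^{1/(a+2)}$ for $t\ge1$. Proposition 5.2 and (10) supply the matching lower bounds on $\mathcal L$ and $r$. Integration gives the claim for $\mathsf{CL}$.

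In the initialization of [1], weights are independent centered Gaussians, and every layer has the same expected squared norm. In a complete tree of fan-in $k$, the two terms of each imbalance then have the same mean.

Descend from the output, always choosing the child with the largest absolute outgoing weight. With probability tending to one, its square exceeds $\log k$ times that mean. The chosen child's incoming weights are independent of the choices so far. By Markov's inequality, their squared norm exceeds the same threshold with probability at most $1/\log k$. A union bound over $D-1$ levels gives a dominant path. ∎

## D Proof Details of SGD

Write $r_k=\|\Theta_k\|$, and let $\mathbb E_k$ denote expectation given the past.

**Lemma D.1.** *Let $\iota=\frac12\min(1,\min_iI_i(0))$. If $\eta_0$ is small enough, every SGD path has the following properties:*

- *$\sum_k\eta_k^2\|G_k\|^2\le\iota$ and $\eta_kr_k^{2D-2}\le C$;*
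- *no $b_j$ changes sign, and (10) holds.*

*Proof.* Homogeneity gives

$$r_{k+1}^2=r_k^2+2D\eta_k\,\overline{qg(q)}+\eta_k^2\|G_k\|^2,\tag{11}$$

where the bar is the batch average. We have $qg(q)\le1$ and $\|G_k\|^2\le Dr_k^{2D-2}$. Take $\eta\le1$. While the partial sums of $\eta_k^2\|G_k\|^2$ are at most $\iota$,

$$r_k^2\le r_0^2+1+2DT_k\le C(k+1)^{1-\nu}\log(k+2).$$

Since $2\nu-(1-\nu)(D-1)>1$, the next partial sum is at most $C\eta^2$. For small $\eta_0$ this closes the induction, as in [1]. The same bound on $r_k$ gives $\eta_kr_k^{2D-2}\le C$.

The first-order changes in each imbalance cancel, since $z\sigma'(z)=\sigma(z)$. Thus each $I_i$ changes by at most $\iota$, and the absolute changes sum to at most $2\iota$. Every outgoing weight consequently has magnitude at least $\sqrt\iota$. A step moves it by at most $\sqrt\iota$, so it keeps its sign. Lemma C.1 now gives (10). ∎

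Define $P_k=\sum_j\operatorname{sign}(b_j)\langle w_j,w^*\rangle$ at step $k$. Then $|P_k|\le\sqrt m\,r_k$. By (9), (10) and Lemma C.2,

$$\mathbb E_kP_{k+1}-P_k\ge c\,\eta_k(1+r_k)^{D-1}\mathcal K_k^{1+1/\gamma}.\tag{12}$$

**Proof of Theorem 4.10.** Write $a=a_*$ and $S_N=\sum_{k<N}\eta_k\mathbb E\mathcal K_k$. Since $qg=h-\ell$, equation (11) gives

$$\mathbb Er_N^2+2D\,\mathbb E\,\mathsf{CL}_N\le r_0^2+1+2DS_N.\tag{13}$$

Proposition 5.2 gives $1+r_k\ge c\mathcal K_k^{-1/a}$. The right side of (12) is therefore at least $c\eta_k\mathcal K_k^{1+1/a}$. Sum, and apply Jensen's inequality and (13):

$$T_N(S_N/T_N)^{1+1/a}\le C\,\mathbb E(P_N-P_0)\le C(1+\sqrt{S_N}).$$

Hence $S_N\le C(1+T_N)^{2/(a+2)}$. By (13), the same bound holds for $\mathbb E\,\mathsf{CL}_N$ and $\mathbb Er_N^2$.

Conversely, Proposition 5.2 and Jensen's inequality give

$$\mathbb E\mathcal L(\Theta_k)\ge c(1+\mathbb Er_k)^{-a}\ge c(1+T_k)^{-\chi_*}.$$

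Summing yields $\mathbb E\,\mathsf{CL}_N\ge cT_N(1+T_N)^{-\chi_*}$. ∎

**Proof of Theorem 4.11.** Put $\varepsilon=n^{-\gamma/(\gamma+2)}$.

*The sample.* The empirical distribution function of uniform samples satisfies $F_n(z)\le z/\delta$ for all $z$, with probability $1-\delta$ [21]. By the quantile transform, the empirical law satisfies Assumption 4.3 with constant $C_1/\delta$, with at least that probability. Condition on such a sample. Until the test-error step, $\mathcal G,\mathcal H,\mathcal K$ are empirical.

*The norm at stopping.* Put $\rho_k=(1+r_k^2)^{1/2}$. Steps have length at most one, and $\mathbb E_k\|G_k\|^2\le Dr_k^{2D-2}\mathcal G_k$. Taylor's formula for $(1+\|\Theta\|^2)^{(D+1)/2}$ and Lemma D.1 give

$$\mathbb E_k\rho_{k+1}^{D+1}-\rho_k^{D+1}\le C\rho_k^{D-1}\big(\eta_k\mathcal H_k+\eta_k^2r_k^{2D-2}\mathcal G_k\big)\le C\eta_k\rho_k^{D-1}\mathcal K_k.$$

For $k<\tau$ we have $\mathcal K_k>\varepsilon$. By (12), the last expression is then at most $C\varepsilon^{-1/\gamma}(\mathbb E_kP_{k+1}-P_k)$. Summing up to $\tau\wedge N$ gives

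$$\mathbb E\rho_{\tau\wedge N}^{D+1}\le C\varepsilon^{-1/\gamma}\,\mathbb E\rho_{\tau\wedge N}.$$

By Hölder's inequality, $\mathbb E\rho_{\tau\wedge N}^D\le C\varepsilon^{-1/\gamma}$, uniformly in $N$.

Equation (12) then bounds $\mathbb ET_{\tau\wedge N}$ uniformly in $N$. Since $T_N\to\infty$, the step $\tau$ is almost surely finite. Fatou's lemma and Markov's inequality give $r_\tau^D\le R:=C\varepsilon^{-1/\gamma}/\delta$ with probability at least $1-\delta$.

*The test error.* Networks with $r^D\le R$ have worst-case Rademacher complexity $\mathfrak R_n\le(\sqrt{2D\log2}+1)R/\sqrt n$ [22, Theorem 1].

For a loss in $[0,1]$ with a $1$-Lipschitz derivative, [23, Theorem 1] gives, with probability at least $1-\delta$ and uniformly over the class,

$$\text{risk}\le C\Big(\text{empirical risk}+\mathfrak R_n^2\log^3n+\frac{\log(1/\delta)}n\Big).$$

Apply this to $g$, and use $\mathbf 1_{q\le0}\le2g(q)$ and $\varepsilon^{-2/\gamma}/n=\varepsilon$. Replacing $\delta$ by $\delta/3$ proves the upper bound.

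*Optimality.* Let $N=\lceil(2n)^{2/(\gamma+2)}\rceil$. Give each of the orthonormal points $e_1,\ldots,e_N$ mass $N^{-1-\gamma/2}$, and put the remaining mass on $e_0$. With independent uniform signs $\xi_i$, take

$$w^*=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2N}}\sum_{i=1}^N\xi_ie_i.$$

Assumption 4.3 holds with $C_1=2^{\gamma/2}$. Each $e_i$ is unseen with probability at least $1/2$, and its label is then independent of the sample. Every learning rule therefore has expected error at least $\frac14N^{-\gamma/2}$ on these points. Their total mass is $N^{-\gamma/2}$, so for some choice of signs the error is at least $cn^{-\gamma/(\gamma+2)}$ with constant probability. ∎
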